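# Inconsistent Conditional Dirichlet Process Posteriors: Examples and a Factorial Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that for some familiar nonlinear functionals, the conditional Dirichlet process (cDP) leaves little freedom in the prior of the parameter. Let the sample space be $(0,1)$, let the base measure have a density bounded away from zero, and let $\theta$ be the Cramér–von Mises or Kolmogorov distance from the uniform distribution. Under the uniform prior for $\theta$, the posterior converges to zero for *every* absolutely continuous data distribution. Likewise, the posterior of the ratio of Gini's mean difference to the standard deviation converges to its largest possible value. These examples follow from a general theorem on functionals that bound the probability of a tie. For the normalized Cramér–von Mises distance and a uniform base measure of mass $A$, we find the exact threshold. A bounded, continuous, positive prior density $\rho$ that is monotone near zero gives consistency at every nondegenerate distribution if and only if
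$$\limsup_{m\to\infty}\ m\log m\ \rho(1/m)^{1/m}\le \pi A/3 .$$

## 1 Introduction

The Dirichlet process $\mathcal D_\alpha$ of Ferguson (1973) is the standard prior for an unknown distribution $F$. It is conjugate, and its posterior is weakly consistent at every distribution. However, it leaves no room for a separate prior opinion about a parameter $\theta=g(F)$.

Lee, Lee, Lee and Jo (2025) address this with the cDP. Their basic functional condition model is
$$\theta\sim\rho,\qquad F\mid\theta\sim\mathcal D_\alpha(dF\mid g(F)=\theta),\qquad y_1,\dots,y_n\mid F\overset{iid}{\sim}F. \tag{1}$$
The resulting prior for $F$ is marginally specified in the sense of Kessler, Hoff and Dunson (2015). Lee et al. emphasize that $g$ need not be a moment. Their Theorem 3.4 gives asymptotic normality under two conditions on the marginal likelihood, (C1) and (C2), which they verify for quantiles. Apart from propriety, it asks only that $\rho$ be continuous and positive at the true value. We ask how far such a conclusion can be extended.

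In the literature, two sources of inconsistency are close to our subject. Doss (1985) and Diaconis and Freedman (1986) found inconsistency in location models with Dirichlet-type priors. Their posteriors contain a product of base densities that depends on $\theta$. Lee et al. recommend deleting this factor, and in model (1) it does not arise.

The second source is that a sample without ties is evidence against a discrete distribution. Ferguson, Phadia and Tiwari (1992) observed this for a mixture of a Dirichlet process and a point mass at a continuous distribution. Recently, Linero (2026) placed a prior on the total mass of $\alpha$. For continuous data, he proved consistency when that prior has light tails, and inconsistency when it has exponential or heavier tails. This is the closest earlier result, and we borrow its intuition about ties. In our setting, the total mass is fixed, the prior for $F$ is equivalent to a single Dirichlet process, and no closed form for the marginal likelihood is available.

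In this paper, we show that a small value of $g(F)$ can act as a hidden assertion that $F$ has many small atoms. The absence of ties then outweighs the locations of the observations. On $(0,1)$, with a base density bounded below, a uniform prior for a goodness-of-fit distance leads the posterior to declare a perfect fit for every absolutely continuous data distribution. To restore consistency, the prior must decay at a factorial rate.

The exact threshold rests on a small ball estimate. Aurzada and Dereich (2009, Example 2.5) showed that the logarithmic small ball probability of a gamma process with negative drift, in the supremum norm, has order $-\varepsilon^{-1}|\log\varepsilon|$. For the Dirichlet process with uniform base measure, in the $L_2$ norm, we determine it up to $o(\varepsilon^{-1})$.

Section 2 estimates prior and posterior probabilities near a continuous distribution. Section 3 gives general theorems on inconsistency and consistency. Section 4 treats distances and a ratio of dispersion measures, and Section 5 concludes. All proofs are in the supplementary material.

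## 2 The Dirichlet Process Near a Continuous Distribution

Let $\mathcal X=(0,1)$, and let $\mathcal M$ be the set of distributions on $\mathcal X$. We identify a measure with its distribution function, and write $U$ for the uniform distribution and $\sigma(F)$ for the standard deviation. A distribution is nondegenerate if it is not a point mass.

Throughout, $\alpha$ has total mass $A<\infty$ and a Lebesgue density bounded away from zero. The observations are i.i.d. from $F_0\in\mathcal M$. If $F_0$ has a density $f_0$, we put $u_0=U(f_0>0)$. Let
$$\alpha_n=\alpha+\sum_{i=1}^n\delta_{y_i},\qquad \mathcal D_n=\mathcal D_{\alpha_n},\qquad F^{t,x}=(1-t)F+t\delta_x ,$$
and let $E_n$ denote expectation under $\mathcal D_n$. Positive constants $c,C$ may change from line to line.

We use three standard representations (Sethuraman 1994; Ghosal and van der Vaart 2017, Chapter 4).

- **(R1)** If $F\sim\mathcal D_n$, $V\sim\mathrm{Beta}(1,A+n)$ and $X\sim\alpha_n/(A+n)$ are independent, then $F^{V,X}\sim\mathcal D_n$.
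- **(R2)** If $F^*\sim\mathcal D_{\alpha_n-\alpha}$, $F'\sim\mathcal D_0$ and $B\sim\mathrm{Beta}(A,n)$ are independent, then $(1-B)F^*+BF'\sim\mathcal D_n$.
- **(R3)** Let $G=\sum p_i\delta_{x_i}$, where $\{(p_i,x_i)\}$ is a Poisson process with intensity $p^{-1}e^{-p}dp\,\alpha(dx)$. Then $G/G(\mathcal X)\sim\mathcal D_0$, independently of $G(\mathcal X)\sim\mathrm{Gamma}(A,1)$.

Let $\tau(F)=\sum_xF\{x\}^2$ be the probability that two independent draws from $F$ are tied.

**Lemma 2.1.** *As $s\to0$, $\ \log\mathcal D_0(\tau\le s)\le-(1+o(1))\,s^{-1}\log s^{-1}$.*

Divide $\mathcal X$ into cells $I_j=((j-1)/m,j/m]\cap\mathcal X$, $j=1,\dots,m$. For $0<\eta\le1/4$, let $W_j$ be the window of length $\eta/m$ centered at the midpoint of $I_j$. Define
$$\mathcal T(m,\eta)=\{F:\ |F(j/m)-j/m|\le\eta/m\ \text{ and }\ F(W_j)\ge(1-\eta)F(I_j)\ \text{ for all }j\}.$$
This is a tube around $U_m$, the uniform distribution on the $m$ midpoints.

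**Lemma 2.2.** *Fix $\eta\in(0,1/4]$.*

*(i) As $m\to\infty$, $\ \log\mathcal D_0(\mathcal T(m,\eta))\ge-m\log m-O(m)$.*

*(ii) Suppose $F_0$ has a density, and let $\varepsilon>0$. There is $\delta\in(0,1)$ such that, with $m=\lfloor\delta n\rfloor$, almost surely for all large $n$,*
$$\log\mathcal D_n(\mathcal T(m,\eta))\ge-(1-u_0+\varepsilon)\,m\log m .$$

Under the prior, each of the $m$ atoms costs a factor of order $1/m$. Under the posterior, this cost disappears in every window that contains an observation, whatever the shape of $f_0$.

## 3 Functional Condition Models That Bound the Tie Probability

### 3.1 The model

We consider model (1) with a measurable functional $g:\mathcal M\to[0,\theta^*]$, where $\theta^*<\infty$. We assume that the following hold for some $a,b>0$.

- **(G1)** $g(F)\ge a\,\tau(F)$ for all $F$.
- **(G2)** For each $b'>b$, there is $\eta\in(0,1/4]$ such that $g\le b'/m$ on $\mathcal T(m,\eta)$ for all large $m$.
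- **(G3)** $g$ is weakly continuous at every nondegenerate $F$. For each $s>0$, the maps $t\mapsto g(F^{t,x})^2$ on $[0,1]$, with $\sigma(F)\ge s$ and $x\in\mathcal X$, have a common Lipschitz constant $L_s$. If $F$ has full support, their derivatives are nonzero for almost every $t$.
- **(G4)** $\theta^*-g(\delta_x)\le Cx$. For any disjoint compact intervals $J,J'\subset\mathcal X$, there is $c>0$ such that $\theta^*-g(F)\ge cF(J)F(J')$ for all $F$.

Conditions (G1) and (G2) are the essential ones. They imply that the infimum of $g$ over distributions with $m$ atoms has order $1/m$. Condition (G2) holds with $b=C/2$ whenever $g(F)\le C\|F-U\|_\infty$. Condition (G3) provides densities, and (G4) controls the upper end of the parameter space.

### 3.2 The prior and posterior

Statements about densities are understood almost everywhere.

**Lemma 3.1.** *Suppose (G1)–(G4) hold. For every $n\ge0$ and every sample, $g(F)$ has a density $h_n$ under $\mathcal D_n$. The density $h=h_0$ satisfies:*

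*(i) $\log h(\theta)\ge-(b+o(1))\,\theta^{-1}\log\theta^{-1}$ as $\theta\to0$;*

*(ii) for each $\theta_1\in(0,\theta^*)$, there is $c>0$ such that $h(\theta)\ge c(\theta^*-\theta)^{A+1}$ on $[\theta_1,\theta^*)$.*

Thus $h$ is positive, as assumption A1 of Lee et al. requires. Let $H(\theta)=\mathcal D_0(g\le\theta)$. For the prior, we assume:

- **(P)** The probability density $\rho$ is continuous and positive on $(0,\theta^*)$, and $\theta(\theta^*-\theta)\rho(\theta)$ is bounded.

Put $w=\rho/h$. The prior for $F$ is $w(g(F))\,\mathcal D_0(dF)$, which is equivalent to $\mathcal D_0$. By Corollary 3.2 of Lee et al., the posterior of $\theta$ is
$$\Pi_n(d\theta)=\frac1{Z_n}\,\frac{h_n(\theta)}{h(\theta)}\,\rho(\theta)\,d\theta,\qquad Z_n=E_n\,w(g(F)). \tag{2}$$
In model (1), this coincides with their modified posterior.

The function $Z_n$ is positive and integrates to one under the Pólya urn law, which dominates Lebesgue measure on $\mathcal X^n$. Hence, if $F_0$ has a density, (2) is almost surely proper and agrees almost surely with every other version of the posterior.

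We call the posterior *consistent* at $F_0$ if, almost surely, it is proper for all large $n$ and converges weakly to the point mass at $g(F_0)$.

### 3.3 Limits of the posterior when $n\to\infty$

Let $\underline\kappa$ and $\overline\kappa$ be the lower and upper limits of
$$\frac{-\log\rho(1/m)}{m\log m}$$
as the real number $m$ tends to infinity. Both are nonnegative under (P). Both are zero for the uniform prior and for all beta priors on $(0,\theta^*)$. Both equal $\kappa$ if $\rho(1/m)$ has order $\Gamma(m+1)^{-\kappa}$.

**Theorem 3.2** (collapse). *Suppose (G1)–(G4) and (P) hold, $F_0$ has a density, and*
$$\overline\kappa<a-b(1-u_0).$$
*Then there are $c,C>0$ such that, almost surely for all large $n$,*
$$\Pi_n(\theta>C/n)\le e^{-cn\log n}. \tag{3}$$

**Theorem 3.3** (consistency). *Suppose (G1)–(G4) and (P) hold, and*
$$\limsup_{\theta\to0}\ \theta\log w(\theta)\le0. \tag{4}$$
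*Then the posterior is consistent at every nondegenerate $F_0$. Condition (4) holds if $\underline\kappa>b$.*

## 4 Applications

### 4.1 Distance estimation

#### 4.1.1 Posterior of the distance

For $1<p<\infty$, let $g_p(F)=2(p+1)^{1/p}\|F-U\|_p$, and let $g_\infty(F)=2\|F-U\|_\infty$. The normalization gives $g_p(U_m)=1/m$ and $\theta^*=2$. Up to these constants, $g_2$ is the Cramér–von Mises distance and $g_\infty$ is the Kolmogorov distance.

**Corollary 4.1.** *For $1<p\le\infty$, the functional $g_p$ satisfies (G1)–(G4) with $a=b=1$. Consequently, under (P):*

*(i) if $\overline\kappa=0$, then (3) holds for every absolutely continuous $F_0$;*

*(ii) if $\overline\kappa<1$, then (3) holds for every $F_0$ with an almost everywhere positive density;*

*(iii) if $\underline\kappa>1$, then the posterior is consistent at every nondegenerate $F_0$.*

In cases (i) and (ii), the posterior of $F$ itself converges to $U$. The uniform prior is continuous and positive at any interior true value. It follows that conditions (C1) and (C2) of Lee et al. cannot both hold for $g_p$ at any absolutely continuous $F_0\ne U$.

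The probability integral transform carries the result to other reference distributions. For example, it covers the Cramér–von Mises and Kolmogorov distances from $N(0,1)$ with a Cauchy base measure.

#### 4.1.2 The exact threshold

We now examine the critical case for $g_2$.

**Theorem 4.2.** *Let $g=g_2$ and $\alpha=AU$. As $m\to\infty$ through real values,*
$$H(1/m)=\mathcal D_0\Big(\int_0^1(F(x)-x)^2dx\le\frac1{12m^2}\Big)=\Big(\frac{\pi A/3+o(1)}{m\log m}\Big)^m .$$

**Theorem 4.3.** *Let $g=g_2$ and $\alpha=AU$. Suppose $\rho$ satisfies (P) and is monotone near zero. Put*
$$\gamma=\limsup_{m\to\infty}\ m\log m\ \rho(1/m)^{1/m}.$$

*(i) If $\gamma\le\pi A/3$, the posterior is consistent at every nondegenerate $F_0$.*

*(ii) If $\gamma>\pi A/3$, there are $\varepsilon>0$ and a deterministic subsequence of sample sizes with the following property. For every $F_0$ whose density satisfies $|\log f_0|\le\varepsilon$, almost surely $\Pi_n$ converges weakly to $\delta_0$ along the subsequence. The posterior is therefore inconsistent at every such $F_0\neq U$. If the upper limit defining $\gamma$ is a limit, the whole sequence converges.*

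Thus even the prior $\rho(1/m)\propto1/\Gamma(m+1)$ puts too much mass near zero, for every value of $A$.

### 4.2 Estimation of a dispersion ratio

The same behavior occurs for a parameter whose definition involves no reference distribution. Let $\Delta(F)=\iint|x-x'|F(dx)F(dx')$ be Gini's mean difference, and put
$$r(F)=\frac{\sqrt3\,\Delta(F)}{2\,\sigma(F)}\in[0,1],\qquad r(\delta_x)=0.$$
Up to a constant, this is the shape parameter estimated by the normality statistic of D'Agostino (1971). Conditioning on $r$ is the same as conditioning on $\tilde g=\sqrt{1-r^2}$.

**Corollary 4.4.** *The functional $\tilde g$ satisfies (G1)–(G4) with $a=b=\theta^*=1$, so conclusions (i)–(iii) of Corollary 4.1 hold for it. In particular, under any beta prior for $r$ and any absolutely continuous $F_0$ on $(0,1)$, the posterior of $r$ converges almost surely to the point mass at $1$.*

## 5 Discussion

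We have shown that the asymptotic normality theorem for the cDP cannot be extended to all bounded smooth functionals with an essentially arbitrary prior. It already fails for $g_2^2$, a quadratic functional with a bounded continuous kernel. In the setting of Theorem 4.3, consistency at all nondegenerate distributions requires $\rho(\theta)\le H(\theta)e^{o(1/\theta)}$ near zero. The prior must be nearly as thin there as the Dirichlet process marginal that it replaces.

Our conditions exclude moments and quantiles, whose values can all be attained with a bounded number of atoms. The applications of Lee et al. are therefore not contradicted. We have not determined the exact threshold for functionals other than $g_2$, and we have not treated vector parameters.

---

# Supplementary Material

## S1 Proofs of Lemmas 2.1 and 2.2

**Proof of Lemma 2.1.** Fix $\varepsilon\in(0,1)$ and let $k=\lfloor(1-\varepsilon)/s\rfloor$. If $\tau(F)\le s$, any $k$ atoms have total mass at most $\sqrt{ks}\le1-\varepsilon/2$. As in Muliere and Tardella (1998), the mass left after $k$ stick-breaking steps is $e^{-Y/A}$ with $Y\sim\mathrm{Gamma}(k,1)$. Hence
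$$\mathcal D_0(\tau\le s)\le P\{Y\le A\log(2/\varepsilon)\}\le\{A\log(2/\varepsilon)\}^k/k! .$$
Apply Stirling's formula and let $\varepsilon\to0$. ∎

**Proof of Lemma 2.2.** Let $\beta_j=\alpha_n(I_j)$. The constraints on $F(j/m)$, $j<m$, define a cube of volume $(2\eta/m)^{m-1}$. On this cube, $1/(2m)\le F(I_j)\le2/m$, so the Dirichlet density is at least
$$\frac{\Gamma(A+n)}{\prod_j\Gamma(\beta_j)}\,(2m)^{-A-n}(m/2)^m .$$

The ratios $F(I_j\setminus W_j)/F(I_j)$ are independent of each other and of the cell masses. The $j$th has law $\mathrm{Beta}(q,q')$, where $q=\alpha_n(I_j\setminus W_j)$ and $q'=\alpha_n(W_j)$. Its density is at least $q'/(q+q')$ times that of $\mathrm{Beta}(q,q'+1)$, and the latter law is stochastically smaller than $\mathrm{Beta}(q,1)$. The ratio is therefore at most $\eta$ with probability at least $\eta^{\beta_j}\alpha_n(W_j)/\beta_j$. Multiplying these bounds gives
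$$\mathcal D_n(\mathcal T(m,\eta))\ge\eta^m\,\Gamma(A+n)\Big(\frac\eta{2m}\Big)^{A+n}\prod_{j=1}^m\frac{\alpha_n(W_j)}{\Gamma(\beta_j+1)}. \tag{S1}$$

Let $N_j$ be the number of observations in $I_j$. For large $m$, we have $\alpha(I_j)\le1$ for all $j$, and so $\Gamma(\beta_j+1)\le2^{N_j}N_j!$. Also, $\alpha(W_j)\ge c\eta/m$. Taking $n=0$ proves (i).

For (ii), let $M$ be the number of windows without an observation. In all other windows, $\alpha_n(W_j)\ge1$. With $m=\lfloor\delta n\rfloor$, (S1) yields
$$\log\mathcal D_n(\mathcal T(m,\eta))\ge-M\log m-\sum_j\log N_j!-O(n). \tag{S2}$$

First, we show that $\sum_j\log N_j!=o(n\log n)$ almost surely. There are at most $4^n$ possible count vectors. By the Borel–Cantelli lemma, the observed vector eventually has multinomial probability at least $5^{-n}$. Then
$$\prod_jN_j!\le(5n/m)^n\prod_j\{mF_0(I_j)\}^{N_j}.$$
For $y\in I_j$, we have $mF_0(I_j)\le\min\{m,f^*(y)\}$, where $f^*$ is the uncentered Hardy–Littlewood maximal function of $f_0$. By the strong law, for every integer $K\ge1$,
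$$\limsup_n\frac{\sum_j\log N_j!}{n\log n}\le F_0(f^*>K).$$
The right side tends to zero as $K\to\infty$, because $f^*$ is finite almost everywhere.

Next, we bound $M$. Let $\phi_m$ equal $mF_0(W_j)/\eta$ on $I_j$. The linear map $f_0\mapsto\phi_m$ has norm at most $1/\eta$ on $L_1$. Approximation by continuous functions therefore shows that $\phi_m\to f_0$ in $L_1$. Thus
$$\frac{EM}m\le\int_0^1e^{-\eta\phi_m/\delta}\longrightarrow\int_0^1e^{-\eta f_0/\delta}.$$
For small $\delta$, the limit is less than $1-u_0+\varepsilon/2$. Changing one observation changes $M$ by at most one, so the bounded differences inequality gives $M-EM=o(n)$ almost surely. Substitution in (S2) proves (ii). ∎

## S2 Proof of Lemma 3.1

In (R1), $F$ has full support almost surely and $V$ has a density. By the area formula, a Lipschitz map with almost everywhere nonzero derivative pulls null sets back to null sets. Hence (G3) shows that $h_n$ exists.

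We next prove a general lower bound. Let $\mathcal E\subset\{\sigma\ge s\}$ be measurable, let $J\subset\mathcal X$ and $\Theta\subset(0,\theta^*)$ be intervals, and let $0<t_1<1$. Suppose $\Theta$ lies between $g(F)$ and $g(F^{t_1,x})$ for all $F\in\mathcal E$ and $x\in J$. We claim that
$$h_n(\theta)\ge\frac{2\theta}{L_s}\,(1-t_1)^{A+n}\,\alpha(J)\,\mathcal D_n(\mathcal E),\qquad\theta\in\Theta. \tag{S3}$$

To see this, fix such $F,x$ and a Borel set $S\subset\Theta$. By the intermediate value theorem, the map $t\mapsto g(F^{t,x})^2$ sends $\{t\le t_1:g(F^{t,x})\in S\}$ onto $\{\theta^2:\theta\in S\}$. The first set therefore has Lebesgue measure at least $L_s^{-1}\int_S2\theta\,d\theta$. In (R1), the density of $V$ on $[0,t_1]$ is at least $(A+n)(1-t_1)^{A+n}$, and $P(X\in J)\ge\alpha(J)/(A+n)$. This proves (S3).

By (G1), $g(F^{t,x})\ge at^2$. Take $J=\mathcal X$ and $t_1=\sqrt{\theta_2/a}$. Then, for $0<\theta_1<\theta_2<a$,
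$$h_n(\theta)\ge c\,\theta\,\big(1-\sqrt{\theta_2/a}\big)^{A+n}\,\mathcal D_n(g\le\theta_1,\ \sigma\ge1/4),\qquad\theta\in[\theta_1,\theta_2]. \tag{S4}$$

For (i), fix $b'>b$ and take $\eta$ from (G2). Since $\sigma(U)>1/4$, we have $\sigma\ge1/4$ on $\mathcal T(m,\eta)$ for large $m$. Apply (S4) with $n=0$, $m=\lceil b'/\theta\rceil$, $\theta_1=b'/m$ and $\theta_2=a/4$. Lemma 2.2(i) gives the bound with $b'$ in place of $b$. Now let $b'\downarrow b$.

For (ii), let $\mathcal E$ be a fixed tube on which $g\le\theta_1$ and $\sigma\ge1/4$. Let $0<\zeta<\theta^*-\theta_1$, $J=(0,c_1\zeta)$ and $t_1=1-c_1\zeta$. If the constant $c_1$ is small, (G3) and (G4) give, for $F\in\mathcal E$ and $x\in J$,
$$g(F^{t_1,x})^2\ge(\theta^*-Cc_1\zeta)^2-L_{1/4}\,c_1\zeta\ge(\theta^*-\zeta)^2 .$$
By (S3), $h\ge c\zeta^{A+1}$ on $[\theta_1,\theta^*-\zeta]$, which proves (ii). ∎

## S3 Proofs of Theorems 3.2 and 3.3

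We begin with two estimates. First, for nondegenerate $F_0$ and fixed $t>0$,
$$\limsup_nE_n\big[w(g)^2\,1\{g\ge t\}\big]<\infty\quad\text{almost surely}. \tag{S5}$$
Indeed, choose disjoint compact intervals $J,J'$ of positive $F_0$-measure. By (P), Lemma 3.1(ii) and (G4), we have $w(g)\le C\{F(J)F(J')\}^{-A-2}$ on $\{g\ge t\}$. Under $\mathcal D_n$, $F(J)$ is a beta variable with first parameter asymptotic to $nF_0(J)$ and parameter sum $A+n$. Each of its negative moments thus has a finite limit. The same holds for $F(J')$, and the Cauchy–Schwarz inequality gives (S5).

Second, suppose $\theta_1<\theta_2$ both have exact order $1/n$, and $\theta_2-\theta_1\ge cn^{-2}$. The Cauchy–Schwarz inequality gives $\int_{\theta_1}^{\theta_2}1/h\ge(\theta_2-\theta_1)^2/H(\theta_2)$. Together with (S4), this yields
$$Z_n\ge e^{-O(\sqrt n)}\ \frac{\inf_{[\theta_1,\theta_2]}\rho}{H(\theta_2)}\ \mathcal D_n(g\le\theta_1,\ \sigma\ge1/4). \tag{S6}$$

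**Proof of Theorem 3.2.** By hypothesis, we can choose $b''>b'>b$ and $\varepsilon>0$ such that
$$\xi:=\frac a{b''}-\frac{\overline\kappa}{b'}-(1-u_0+\varepsilon)>0.$$
Take $\eta$ from (G2), and then $\delta$ from Lemma 2.2(ii). Put $m=\lfloor\delta n\rfloor$, $\theta_1=b'/m$ and $\theta_2=b''/m$. By (G1), Lemma 2.1 and the definition of $\overline\kappa$,
$$\log H(\theta_2)\le-\Big(\frac a{b''}+o(1)\Big)m\log m,\qquad \log\inf_{[\theta_1,\theta_2]}\rho\ge-\Big(\frac{\overline\kappa}{b'}+o(1)\Big)m\log m .$$
The event in (S6) contains $\mathcal T(m,\eta)$. Hence $\log Z_n\ge(\xi-o(1))m\log m$ almost surely, and eventually $Z_n\ge\exp(\xi\delta n\log n/2)$.

By Lemma 3.1(i) and (P), there is $t>0$ such that $\log w(\theta)\le2b\,\theta^{-1}\log\theta^{-1}$ on $(0,t)$. With (S5), this gives, for $C\ge1$,
$$Z_n\Pi_n(\theta>C/n)=E_n\big[w(g)1\{g>C/n\}\big]\le\exp(2bC^{-1}n\log n)+O(1).$$
Choosing $C>8b/(\xi\delta)$ proves (3). ∎

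**Proof of Theorem 3.3.** If $\underline\kappa>b$, Lemma 3.1(i) shows that $w$ is bounded near zero, so (4) holds. Now assume (4), and let $\theta_0=g(F_0)$.

First, we bound the numerator of the posterior. In (R2), $\tau(F^*)\ge1/n$. The mixture $F$ therefore satisfies
$$\tau(F)\ge\frac{(1-B)^2}n+B^2\tau(F')\ge\frac1{n+1/\tau(F')},$$
where the second step is the Cauchy–Schwarz inequality. For every $\varepsilon>0$, (4), (G1) and (S5) give
$$E_nw(g)^2\le O(1)+e^{2\varepsilon n/a}\,E_0\,e^{2\varepsilon/(a\tau)} .$$
The last expectation is finite by Lemma 2.1. Thus $E_nw(g)^2\le e^{o(n)}$, and in particular $Z_n$ is eventually finite.

Fix $t>0$. By weak continuity, there are $t'>0$ and finitely many points $x$ such that $|g(F)-\theta_0|>t$ forces $|F(x)-F_0(x)|>t'$ at one of them. Under $\mathcal D_n$, $F(x)$ is a beta variable whose mean tends to $F_0(x)$. It is sub-Gaussian with variance factor $1/\{4(A+n+1)\}$ (Marchal and Arbel 2017). Hence $\mathcal D_n(|g-\theta_0|>t)\le e^{-cn}$ eventually. By the Cauchy–Schwarz inequality,
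$$Z_n\Pi_n(|\theta-\theta_0|>t)\le e^{-cn/2+o(n)}.$$

It remains to show that $Z_n\ge e^{-o(n)}$. Fix $\varepsilon\in(0,1)$ and let $F_1=(1-\varepsilon)F_0+\varepsilon U$, which has full support. By (G3), $g(F_1^{t_1,1/2})\ne g(F_1)$ for some $t_1\in(0,\varepsilon)$. By weak continuity, the hypotheses of (S3) hold for some weak neighborhood $\mathcal E$ of $F_1$, some interval $J$ around $1/2$, and some compact interval $\Theta$ of positive length.

In (R2), the mixture belongs to $\mathcal E$ if $F^*$ is close to $F_0$, $F'$ is close to $U$, and $B\in[\varepsilon-\varepsilon',\varepsilon]$ for a small $\varepsilon'>0$. These events are independent. The first has probability tending to one, the second has a fixed positive probability, and the third has probability at least $c(1-\varepsilon)^n$. Therefore (S3) gives $h_n\ge c(1-\varepsilon)^{2n}$ on $\Theta$. Since $w>0$, we obtain $Z_n\ge c(1-\varepsilon)^{2n}$ for large $n$. As $\varepsilon$ is arbitrary, the proof is complete. ∎

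## S4 Proofs of Corollaries 4.1 and 4.4

Let $Q$ be the quantile function of $F$, and let $q_j$ be the masses of its atoms.

**Proof of Corollary 4.1.** It suffices to verify the four conditions, since $u_0>0$ for every density.

*(G1).* For $p<\infty$,
$$\int_0^1|F(x)-x|^pdx=\int_0^1|Q(u)-u|^pdu. \tag{S7}$$
Indeed, both sides equal the integral of $p|u-x|^{p-1}$ over the region between the graph of $F$ and the diagonal. An atom of mass $q$ makes $Q$ constant on an interval of length $q$. That interval contributes at least $q^{p+1}/\{2^p(p+1)\}$ to (S7). By Jensen's inequality,
$$g_p(F)^p\ge\sum_jq_j^{p+1}\ge\tau(F)^p .$$
Also, $g_\infty(F)\ge\sup_jq_j\ge\tau(F)$.

*(G2).* Let $F\in\mathcal T(m,\eta)$. Outside the windows, $|F-U_m|\le3\eta/m$. Inside them, $|F-U|\le(1+3\eta)/(2m)$ and $|U_m-U|\ge(1-\eta)/(2m)$. Hence $|F-U|\le|U_m-U|+3\eta/m$ everywhere, and $g_p(F)\le(1+12\eta)/m$.

*(G3).* For $p<\infty$, weak continuity follows from dominated convergence. For $p=\infty$, the map $F\mapsto\|F-U\|_\infty$ is Lipschitz in the Lévy metric. The maps $t\mapsto g_p(F^{t,x})$ are convex, uniformly bounded and uniformly Lipschitz. It remains to exclude intervals of constancy when $F$ has full support.

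For $p<\infty$, the $p$th power is strictly convex. For $p=\infty$ and $t>0$, the supremum is positive and is attained at some $y\in(0,1)$, possibly as a left limit. The corresponding affine function of $t$ has nonzero slope, because $0<F(y-)\le F(y)<1$. It supports the convex function at $t$, which excludes local constancy.

*(G4).* For $p<\infty$, $g_p(\delta_x)=2\{x^{p+1}+(1-x)^{p+1}\}^{1/p}$. Thus, also for $p=\infty$,
$$2(1-x)^2\le g_p(\delta_x)\le2\max(x,1-x).$$
The first inequality gives $2-g_p(\delta_x)\le4x$. The second, with convexity, gives $2-g_p(F)\ge2\int\min(x,1-x)F(dx)\ge cF(J)$. ∎

**Proof of Corollary 4.4.** Since $\Delta=4\int_0^1(u-1/2)Q(u)\,du$, the number $r$ is the correlation between a uniform variable and its image under $Q$. Hence, for all $F$, including point masses,
$$\tilde g(F)^2=12\min_{c_0,c_1}\int_0^1\{u-c_0-c_1Q(u)\}^2du .$$
As above, the intervals on which $Q$ is constant give $\tilde g^2\ge\sum_jq_j^3\ge\tau^2$. Taking $(c_0,c_1)=(0,1)$ gives $\tilde g\le g_2$. This proves (G1) and (G2).

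Both $\Delta$ and $\sigma$ are weakly continuous. If $F$ is nondegenerate with mean $\mu$, then
$$r(F^{t,x})^2=\frac{3(1-t)\big\{(1-t)\Delta(F)+2t\int|y-x|F(dy)\big\}^2}{4\{\sigma(F)^2+t(\mu-x)^2\}} .$$
This rational function of $t$ is uniformly Lipschitz on $[0,1]$ when $\sigma(F)\ge s$. It is positive at $0$ and zero at $1$, so its derivative has finitely many zeros. This proves (G3).

Finally, $\tilde g(\delta_x)=1$. Since $|x-x'|\le1$, we have $\Delta\ge2\sigma^2$, and so
$$1-\tilde g\ge r^2/2\ge\sigma^2\ge\operatorname{dist}(J,J')^2F(J)F(J').$$
This proves (G4).

A $\mathrm{Beta}(q,q')$ prior for $r$ induces a density of order $\theta^{2q'-1}$ near $0$ and of order $(1-\theta)^{q/2-1}$ near $1$. It satisfies (P), with $\overline\kappa=0$. ∎

## S5 Proof of Theorem 4.2

**Reduction to finitely many atoms.** Use (R3), with $F=G/G(\mathcal X)$. Let $G'$ consist of the atoms of $G$ with mass greater than $m^{-4}$. Denote their number by $K$, their locations by $x_1<\dots<x_K$, their masses by $p_1,\dots,p_K$, and their total mass by $S$. On $\{K=k\}$, the locations and masses have density
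$$e^{-\Lambda-S}\prod_{i=1}^k\frac A{p_i},\qquad\Lambda=A\int_{m^{-4}}^\infty\frac{e^{-p}}p\,dp=O(\log m). \tag{S8}$$
The remaining mass $R$ is independent of $G'$. It satisfies $Ee^{m^4R}\le\exp\{A\int_0^1(e^u-1)u^{-1}du\}\le e^{2A}$. Therefore $P(R>m^{-2})\le e^{2A-m^2}$.

Put $c_i=p_1+\dots+p_{i-1}+p_i/2$ and
$$\Phi=\sum_{i=1}^K\{p_i^3+12p_i(x_i-c_i)^2\}.$$
Integrating between consecutive jumps gives $12\|G'-U\|_2^2=\Phi-4(S-1)^3$. If $R\le m^{-2}$ and $|S-1|\le m^{-2}$, then $\|F-G'\|_\infty\le3m^{-2}$, and so
$$g_2(F)=\sqrt\Phi+O(m^{-2}). \tag{S9}$$

**Upper bound.** The event $1\le G(\mathcal X)\le1+m^{-2}$ is independent of $F$ and has probability at least $cm^{-2}$. Suppose it occurs, together with $g_2(F)\le1/m$ and $R\le m^{-2}$. Put $s_i=mp_i$ and $d_i=m(x_i-c_i)$. Then $\sum s_i=m+O(1)$, and (S9) gives $\sum(s_i^3+12s_id_i^2)\le m+O(1)$. Define
$$\psi(s,d)=s^3-3s+2+12sd^2=(s-1)^2(s+2)+12sd^2 .$$
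It follows that $\sum\psi(s_i,d_i)\le2(K-m)+C$. By Markov's inequality, for $\lambda>0$,
$$cm^{-2}H(1/m)\le e^{2A-m^2}+e^{\lambda(C-2m)}\,E\prod_{i=1}^Ke^{\lambda\{2-\psi(s_i,d_i)\}} . \tag{S10}$$
Fix $\varepsilon\in(0,1)$, and choose $\lambda$ so that $e^{2\lambda}=3(1-\varepsilon)m\log m/(\pi A)$. Then $2\lambda\sim\log m$.

We bound the expectation using (S8), with $e^{-\Lambda-S}$ replaced by $1$. Call an atom large if $s_i\ge1/2$, and small otherwise. Fix which indices are large. The $c_i$ depend only on the masses, so we integrate the locations first.

For a large atom, extend the range of $x_i$ to $\mathbb R$. Integration over its location and mass gives the factor
$$\gamma_1=\frac{Ae^{2\lambda}}m\int_{1/2}^\infty\sqrt{\frac\pi{12\lambda s}}\;e^{-\lambda(s-1)^2(s+2)}\,\frac{ds}s\ \sim\ \frac{\pi Ae^{2\lambda}}{6\lambda m}\ \longrightarrow\ 1-\varepsilon,$$
by Laplace's method.

For a small atom, $\psi\ge5/8$. Integration over its mass gives at most $\gamma_2=3Ae^{11\lambda/8}\log m=m^{11/16+o(1)}$. The ordered locations of $k_2$ small atoms have volume $1/k_2!$. For large $m$, the expectation in (S10) is thus at most
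$$\sum_{k_1,k_2\ge0}\binom{k_1+k_2}{k_2}\frac{\gamma_1^{k_1}\gamma_2^{k_2}}{k_2!}=\frac1{1-\gamma_1}\exp\Big(\frac{\gamma_2}{1-\gamma_1}\Big)=e^{o(m)} .$$
Hence $H(1/m)\le e^{-2\lambda m+o(m)}$. Letting $\varepsilon\to0$ proves the upper bound.

**Lower bound.** Fix $0<\varepsilon<1/10$. Now let $\lambda=\frac12\log m$ and $k=\lceil m\{1+(1+3\varepsilon)/\log m\}\rceil$. On $\{K=k\}$, substitute $p_i=(1+u_i)/k$ and $x_i=c_i+v_i/k$. The Jacobian is $k^{-2k}$. Let $\Omega\subset[-\varepsilon,\varepsilon]^{2k}$ be the set on which
$$\Big|\sum u_i\Big|\le\frac1m,\qquad\Big|\lambda\sum(3u_i^2+12v_i^2)-k\Big|\le\varepsilon k. \tag{S11}$$
For large $m$, every point of $\Omega$ gives $p_i>m^{-4}$, $|S-1|\le m^{-2}$ and $0<x_1<\dots<x_k<1$. Moreover,
$$k^3\Phi=\sum\{(1+u_i)^3+12(1+u_i)v_i^2\}\le k+3/m+(1+\varepsilon)^2k/\lambda .$$
If also $R\le m^{-2}$, then (S9) and the inequality $(1+\varepsilon)^2<1+3\varepsilon$ give
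$$g_2(F)\le\frac1k\Big\{1+\frac{(1+\varepsilon)^2}{\log m}+O(1/m)\Big\}\le\frac1m .$$
Since $\prod(1+u_i)\le e$ on $\Omega$, (S8) yields
$$H(1/m)\ge m^{-O(1)}(A/k)^k\operatorname{vol}(\Omega).$$

To bound the volume, let the pairs $(u_i,v_i)$ be independent with density $\omega^{-1}e^{-\lambda(3u^2+12v^2)}$ on $[-\varepsilon,\varepsilon]^2$. Here $\omega\sim\pi/(6\lambda)=\pi/(3\log m)$.

The sum $\sum u_i$ has a symmetric log-concave density supported in $[-k,k]$. The first condition in (S11) therefore has probability at least $1/(mk)$. Each $\lambda(3u_i^2+12v_i^2)$ is a standard exponential variable conditioned on an event whose probability tends to one. By Bernstein's inequality, the second condition fails with probability at most $e^{-ck}$. Thus $\Omega$ has probability at least $1/(2mk)$.

On $\Omega$, the joint density is at most $\omega^{-k}e^{-(1-\varepsilon)k}$. Hence $\operatorname{vol}(\Omega)\ge\omega^ke^{(1-\varepsilon)k}/(2mk)$, and
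$$\log H(1/m)\ge k\log\frac{\pi A}{3m\log m}+(1-\varepsilon)k+o(m)=m\log\frac{\pi A}{3m\log m}-4\varepsilon m+o(m).$$
Letting $\varepsilon\to0$ completes the proof. ∎

## S6 Proof of Theorem 4.3

Near the threshold, we need a finer posterior bound than Lemma 2.2. Its proof uses the familiar link between covering numbers and randomly centered small balls; see Dereich and Lifshits (2005).

**Lemma S6.1.** *There is an absolute constant $C_0$ with the following property. If $\ell\ge2$ is an integer and $|\log f_0|\le1/\ell$, then almost surely for all large $n$,*
$$\mathcal D_n\big(g_2\le C_0\ell^{3/4}/n\big)\ge\exp(-C_0\,n\,\ell^{-1}\log\ell).$$

**Proof.** In (R2), $P(B\le1/n)$ is bounded away from zero. On this event, replacing $F$ by $F^*$ changes $g_2$ by at most $\sqrt{12}/n$. It therefore suffices to consider $F^*$.

Let $z_1<\dots<z_n$ be the ordered observations, with $z_0=0$ and $z_{n+1}=1$. Let $\mu_n$ be the uniform distribution on $\{0<v_1<\dots<v_{n-1}<1\}$. We can write $F^*=\sum_{i=1}^n(v_i-v_{i-1})\delta_{z_i}$, where $v\sim\mu_n$, $v_0=0$ and $v_n=1$. By (S7),
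$$g_2(F^*)^2=12\sum_{i=1}^n\int_{v_{i-1}}^{v_i}(u-z_i)^2du\le C\sum_{i=1}^{n-1}|v_i-z_i|^3+C\sum_{i=1}^{n+1}(z_i-z_{i-1})^3 . \tag{S12}$$

Write $i'=\ell\lfloor i/\ell\rfloor$. For a large absolute constant $C_1$, call $v$ *regular* if
$$\sum_{i<n}|n(v_i-v_{i'})-(i-i')|^3\le C_1\ell^{3/2}n .$$
Put two regular vectors in the same class if their values $\lfloor nv_i\rfloor$ agree at every multiple $i<n$ of $\ell$. These values are nondecreasing. For large $n$, the number of classes is therefore
$$\mathcal N\le\binom{n+\lfloor n/\ell\rfloor}{\lfloor n/\ell\rfloor}\le\exp(Cn\ell^{-1}\log\ell).$$
By the triangle inequality, two vectors $v,\tilde v$ in the same class satisfy
$$\sum_{i<n}|v_i-\tilde v_i|^3\le C\ell^{3/2}/n^2 . \tag{S13}$$

First, we show that with probability $1-O(n^{-2})$, the vector $z=(z_1,\dots,z_{n-1})$ is regular and the last sum in (S12) is at most $C/n^2$. For each $n$, represent $F_0(z_i)$ as $Y_i/Y_{n+1}$, where the $Y_i$ are partial sums of independent standard exponentials. Outside an event of exponentially small probability, $|\log(Y_{n+1}/n)|\le1/\ell$. For $j<i$, the ratio $n(z_i-z_j)/(Y_i-Y_j)$ then lies in $[e^{-2/\ell},e^{2/\ell}]$. Hence
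$$|n(z_i-z_{i'})-(i-i')|\le3|Y_i-Y_{i'}-(i-i')|+4,\qquad n(z_i-z_{i-1})\le3(Y_i-Y_{i-1}).$$
We have $E|Y_j-j|^3\le Cj^{3/2}$. Sum the cubes of the right sides over blocks of length $\ell$, completing the last block. For each inequality, the block sums are i.i.d. and have all moments. The fourth moment bound for centered i.i.d. sums now proves the assertion.

Next, the density of $z$ with respect to $\mu_n$ is
$$n\{1-F_0(z_{n-1})\}\prod_{i<n}f_0(z_i)\le ne^{n/\ell}.$$
So $z$ falls in a class of $\mu_n$-measure less than $n^{-3}e^{-n/\ell}/\mathcal N$ with probability at most $n^{-2}$.

By the Borel–Cantelli lemma, almost surely for all large $n$, none of these exceptional events occurs. The class of $z$ then has measure at least $\exp(-Cn\ell^{-1}\log\ell)$. For every $v$ in that class, (S12) and (S13) give $g_2(F^*)\le C\ell^{3/4}/n$. ∎

**Proof of Theorem 4.3.** By (S7), $|\sigma(F)-\sigma(U)|\le g_2(F)/\sqrt{12}$. The restriction $\sigma\ge1/4$ in (S4) and (S6) is therefore automatic when $\theta_1$ is small.

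(i) Apply (S4) with $n=0$, $\theta_1=1/\lceil m\rceil$ and $\theta_2=1/4$. With Theorem 4.2, it gives
$$h(1/m)\ge\frac cm\,H(1/\lceil m\rceil)=\Big(\frac{\pi A/3+o(1)}{m\log m}\Big)^m .$$
If $\gamma\le\pi A/3$, then (4) holds, and Theorem 3.3 applies.

(ii) Suppose $\gamma>\pi A/3$. There are $\xi>0$ and a sequence of real numbers $m\to\infty$ such that
$$\inf_{[1/m,\,1/(m-1)]}\rho\ \ge\ e^{\xi m}H(1/(m-1)). \tag{S14}$$
If $\rho$ is nondecreasing near zero, this follows from the definition of $\gamma$ and Theorem 4.2. If $\rho$ is nonincreasing near zero, the left side is bounded below, so (S14) again holds. When $\gamma$ is a limit, (S14) holds for all large $m$.

Choose $\ell$ so large that
$$\xi':=\frac{\xi}{C_0\ell^{3/4}}-\frac{C_0\log\ell}\ell>0 .$$
Put $\varepsilon=1/\ell$ and $n=\lceil C_0\ell^{3/4}m\rceil$. Apply (S6) with $\theta_1=1/m$ and $\theta_2=1/(m-1)$. By (S14) and Lemma S6.1, almost surely $Z_n\ge e^{\xi'n-o(n)}$ along these sample sizes. They include all large $n$ when $\gamma$ is a limit.

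For every fixed $t>0$, (S5) gives $Z_n\Pi_n(\theta\ge t)=O(1)$. Therefore $\Pi_n(\theta\ge t)\to0$ along the same sample sizes. ∎
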